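# Sub-sampled Newton methods: a short proof of global convergence with a problem-independent local rate

Claude

*Autonomous unpublished manuscript*

**Abstract** Roosta-Khorasani and Mahoney showed that Newton's method with a sub-sampled Hessian and an Armijo line search converges from any starting point, eventually takes unit steps, and then contracts the error at a rate chosen by the user. We give a short proof of this theorem, with the same sample size and success probability. Markov's inequality, applied once, traps the sub-sampled Hessian between two multiples of the true one. The line search then reduces to a single matrix inequality, which governs both the global and the local phase. The only non-elementary input is the Golden–Thompson inequality. The companion theorem for sub-sampled gradients follows by changing one constant, because its stopping rule makes the gradient error a second-order term.

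**Keywords** Newton-type methods · Sub-sampling · Armijo line search · Matrix concentration

**Mathematics Subject Classification** 49M15 · 65K05 · 90C25

## 1 Introduction

We study the finite-sum problem

$$\min_{\mathbf x\in\mathbb R^p}F(\mathbf x)=\frac1n\sum_{i=1}^nf_i(\mathbf x),\tag{1}$$

in which the $f_i$ are convex and $F$ is strongly convex. When $n$ is large, a sub-sampled Newton method (SSN) saves work by averaging only a few randomly chosen Hessians $\nabla^2f_i$.

The analysis of SSN by Roosta-Khorasani and Mahoney [16] culminates in their Theorem 13, which combines global convergence, acceptance of the unit step, and a *problem-independent* local rate. This is the main theorem reproved here. We also reprove their Theorem 14, in which the gradient is sampled too. No result of [16] is used in the proofs.

Sections 1.1–1.3 describe the method, earlier work and the simplification, and Sects. 1.4 and 1.5 fix notation and hypotheses. The sampling estimates are proved in Sect. 2 and the convergence theorems in Sect. 3. The whole proof of the main theorem consists of Lemma 1 and Theorem 1.

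### 1.1 Framework

At the iterate $\mathbf x=\mathbf x^{(k)}$, draw a fresh uniform sample $\mathcal S$ of $s$ indices, with or without replacement. Let $\mathbf g$ be $\nabla F(\mathbf x)$ or an estimate of it, and set

$$H=\frac1s\sum_{i\in\mathcal S}\nabla^2f_i(\mathbf x),\qquad \mathbf d=-H^{-1}\mathbf g,\qquad \mathbf x^{(k+1)}=\mathbf x+\alpha_k\mathbf d.\tag{2}$$

The step size $\alpha_k$ is the largest $\alpha\in[0,1]$ that passes the Armijo test

$$F(\mathbf x+\alpha\mathbf d)\le F(\mathbf x)+\alpha\beta\,\mathbf g^T\mathbf d.\tag{3}$$

The matrix $H$ is invertible on all the events we use, so the treatment of a singular $H$ does not matter.

### 1.2 Related work

Convergence of SSN was first established in [5], and non-asymptotic local rates were given in [9]. Rates in expectation, for strongly convex components, are proved in [3]. The proof of [16, Theorem 13] joins a global theory, based on matrix Chernoff bounds such as [17], to a local theory, based on the operator Bernstein inequality [10]. A third-order expansion modelled on [4, Sect. 9.5.3] connects the two.

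Measuring the error of $H$ *relative* to $\nabla^2F$, as we do, is an established idea. The closest earlier result is [18, Lemma 7], which turns relative error $\varepsilon$ into a local Euclidean rate of order $\varepsilon\sqrt\kappa$, with $\kappa$ the condition number. Our estimate (14) is of that type. A general theory under relative approximation is developed in [19]. For averaged Hessians with a line search, [15] obtains a transition time involving $\kappa^2$, followed by rates in a Hessian norm. To our knowledge, these works do not prove [16, Theorem 13] with its sample size, success probability and range of parameters.

Our other tools also have precedents. The moment bound in Lemma 1 is the argument of Ahlswede and Winter [1]. The comparison between the two sampling schemes is due to Hoeffding [11]; see [10] for matrices and [12] for a proof by coupling. Matrix hyperbolic cosines are used in [20], and subtracting low-order terms from the exponential before applying Markov's inequality appears in [14]. Testing the unit step by a second-order Taylor formula is classical [7], as is the harmlessness of quadratically small residuals [6].

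### 1.3 Contributions

The simplification has three sources; see Table 1.

1. **One probabilistic event.** An off-centre hyperbolic cosine controls both ends of the spectrum at the sample size that [16] prescribes for the lower end alone. This removes the second concentration inequality and the conversion between two sample sizes.
2. **One line-search criterion.** The matrix inequality (13) yields both the global step size and the unit step. No third-order expansion is needed.
3. **No separate theory for sampled gradients.** Until the algorithm stops, the gradient error can be absorbed into the Lipschitz constant of the Hessian.

**Table 1** What the proofs rest on

| Result of [16] | Proof in [16] | Proof here |
|---|---|---|
| Theorem 13 | Lemmas 1, 2, 4; Theorems 1, 5, 6; a separate unit-step argument | Lemma 1 and a direct argument |
| Its imported tools | Three matrix tail bounds | Golden–Thompson inequality |
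| Theorem 14, in addition | Lemmas 3, 5; Theorems 3, 10, 11; analysis of the roots of a quadratic | Lemma 2 and the same direct argument |

The conclusions also come out somewhat stronger (Sect. 3.3).

### 1.4 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\preceq$ for the semidefinite order, and $\ln_+u=\ln\max\{u,1\}$. The minimizer of (1) is $\mathbf x^\star$, and $\Delta_k=F(\mathbf x^{(k)})-F(\mathbf x^\star)$. When a point $\mathbf x$ is fixed, we abbreviate

$$A=\nabla^2F(\mathbf x),\qquad \mathbf e=\mathbf x-\mathbf x^\star,\qquad M=A^{-1/2}HA^{-1/2}.$$

### 1.5 Assumptions

The hypotheses are those of [16]. Each $f_i$ is twice differentiable and, for all $\mathbf x,\mathbf y$,

$$0\preceq\nabla^2f_i(\mathbf x)\preceq K_iI,\qquad \gamma I\preceq\nabla^2F(\mathbf x)\preceq KI,\qquad \|\nabla^2F(\mathbf x)-\nabla^2F(\mathbf y)\|\le L\|\mathbf x-\mathbf y\|,\tag{4}$$

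where $\gamma,L>0$ and $K$ is the smallest admissible constant. Put $\kappa=K/\gamma$ and $\kappa_1=\max_iK_i/\gamma$. The statements in [16] also involve a number $\tilde\kappa$. It equals $\kappa_1$ for sampling with replacement, and the mean of the $s$ largest $K_i/\gamma$ otherwise. Thus $\kappa\le\tilde\kappa\le\kappa_1$.

We use the following textbook consequences of (4) and Taylor's formula:

$$\frac\gamma2\|\mathbf e\|^2\le F(\mathbf x)-F(\mathbf x^\star)\le\frac{\|\nabla F(\mathbf x)\|^2}{2\gamma},\qquad \|A\mathbf e-\nabla F(\mathbf x)\|\le\frac L2\|\mathbf e\|^2.\tag{5}$$

Finally, $\delta\in(0,1)$ is the failure probability per sample, and

$$q:=p/\delta\ge2.$$

This is automatic for $p\ge2$, and so in the regime $p\gg1$ of [16]. For $p=1$ and $\delta$ near $1$ the theorem itself fails (Sect. 3.3).

## 2 Sub-sampling

### 2.1 Sub-sampling Hessian

The Golden–Thompson inequality [2, Sect. IX.3] states that $\operatorname{tr}e^{Y+Z}\le\operatorname{tr}(e^Ye^Z)$ for symmetric $Y,Z$. It implies that $\operatorname{tr}\exp$ is convex, since $\operatorname{tr}(e^{Y/2}e^{Z/2})\le(\operatorname{tr}e^Y+\operatorname{tr}e^Z)/2$.

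**Lemma 1** (Two-sided relative bound) *Fix $\mathbf x$ and $0<\varepsilon<1$. If $s\ge2\kappa_1\ln(p/\delta)/\varepsilon^2$, then with probability at least $1-\delta$,*

$$(1-\varepsilon+\varepsilon q^{-9})A\preceq H\preceq(1+3\varepsilon)A.\tag{6}$$

*Proof* The matrices $X_i=A^{-1/2}\nabla^2f_i(\mathbf x)A^{-1/2}$ satisfy $0\preceq X_i\preceq\kappa_1I$. Their mean is $I$ and their sample mean is $M$. Put $\theta=2\ln(q)/\varepsilon$, so that $\theta\kappa_1/s\le\varepsilon<1$.

We have $e^y\le1+y+cy^2$, with $c=1/2$ for $y\le0$ and $c=1$ for $0\le y\le1$. Let $(t,c)$ be $(-\theta,1/2)$ or $(\theta,1)$. Since $X_i^2\preceq\kappa_1X_i$, a uniform index $i$ satisfies

$$\mathbb E\,e^{tX_i/s}\preceq\exp\big(t/s+c\kappa_1\theta^2/s^2\big)I.$$

For independent indices, removing the $s$ summands one at a time by Golden–Thompson gives

$$\mathbb E\operatorname{tr}e^{tM}\le p\exp\big(t+c\kappa_1\theta^2/s\big)\le p\,e^tq^{2c}.\tag{7}$$

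This also holds without replacement. Indeed, complete the set of independent indices, uniformly at random, to a set $T$ of $s$ distinct indices. By symmetry, $T$ is uniform and $\mathbb E[M\mid T]=s^{-1}\sum_{i\in T}X_i$, so Jensen's inequality applies.

Now let

$$W=\exp\big(\theta((1+\varepsilon)I-M)\big),\qquad\Phi=\operatorname{tr}(W+W^{-1}-2I).$$

Each eigenvalue $w$ of $W$ contributes $w+1/w-2\ge0$ to $\Phi$. As $e^{\theta\varepsilon}=q^2$, (7) gives $\mathbb E\operatorname{tr}W\le pq^3$ and $\mathbb E\operatorname{tr}W^{-1}\le p$. Hence

$$\mathbb E\,\Phi\le p(q^3-1)=\delta(q^4-q)\le\delta(q^4-2).$$

By Markov's inequality, $\Phi<q^4-2$ with probability at least $1-\delta$. In that case every $w$ satisfies $w+1/w<q^4$. Both $w$ and $1/w$ then exceed $q^{-4}$, so

$$q^{-4}<w<q^4-q^{-4}\le q^4\exp(-q^{-8}).$$

Take logarithms and divide by $\theta$. Every eigenvalue $\lambda$ of $M$ satisfies

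$$-2\varepsilon<1+\varepsilon-\lambda<2\varepsilon-q^{-8}/\theta.$$

Since $2\ln q\le q$, we have $1/\theta\ge\varepsilon/q$, and (6) follows. □

The asymmetry of (6) suits its use: the Armijo test needs the exact lower constant, whereas the upper constant has room to spare. The term $\varepsilon q^{-9}$ serves only to include the endpoint of the range of $\varepsilon$.

### 2.2 Sub-sampling gradients

The next lemma is needed only in Sect. 3.2. It is [16, Lemma 3], and the proof is the standard one, as in [8].

**Lemma 2** (Gradient error) *Fix $\mathbf x$ and $G,\eta>0$ with $\|\nabla f_i(\mathbf x)\|\le G$ for all $i$. Let $\mathbf g$ be the mean of $\nabla f_i(\mathbf x)$ over $s'\ge G^2(1+\sqrt{8\ln(1/\delta)})^2/\eta^2$ independent uniform indices. Then $\zeta:=\|\mathbf g-\nabla F(\mathbf x)\|\le\eta$ with probability at least $1-\delta$.*

*Proof* Independence gives $\mathbb E\zeta\le(\mathbb E\zeta^2)^{1/2}\le G/\sqrt{s'}$. McDiarmid's inequality [13] says that a function of $s'$ independent variables, each of which can change it by at most $a$, exceeds its mean by $u$ with probability at most $\exp(-2u^2/(s'a^2))$. Apply it to $\zeta$ with $a=2G/s'$ and $u=G\sqrt{8\ln(1/\delta)/s'}$. □

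## 3 Convergence results

Throughout this section, (4) holds, $0<\beta<1/2$, $0<\rho_0<\rho<1$, and

$$0<\varepsilon\le\min\left\{\frac{1-2\beta}{2(1-\beta)},\ \frac{\rho_0}{3\sqrt\kappa}\right\}.\tag{8}$$

The first bound says that $b:=2(1-\beta)(1-\varepsilon)-1\ge0$. We define the positive numbers

$$\mu=b+\varepsilon q^{-9},\qquad r=\frac\gamma L\min\{\rho-\rho_0,\ \mu/2\}.\tag{9}$$

### 3.1 Sub-sampled Hessian and full gradient

> **Algorithm 1** SSN with Hessian sub-sampling [16]
>
> 1. Choose $\mathbf x^{(0)}\in\mathbb R^p$ and $s\ge2\kappa_1\ln(p/\delta)/\varepsilon^2$.
> 2. For $k=0,1,\dots$, perform (2)–(3) with $\mathbf g=\nabla F(\mathbf x^{(k)})$.

**Theorem 1** (Global convergence and problem-independent local rate of Algorithm 1) *Let*

$$k_0=\left\lceil\frac{\kappa^2}\beta\ln_+\frac{2\Delta_0}{\gamma r^2}\right\rceil.$$

*For every $N$, with probability at least $(1-\delta)^N$,*

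$$\Delta_{k+1}\le(1-\beta/\kappa^2)\Delta_k\qquad(0\le k<N),\tag{10}$$

$$\alpha_k=1\quad\text{and}\quad\|\mathbf x^{(k+1)}-\mathbf x^\star\|\le\rho\|\mathbf x^{(k)}-\mathbf x^\star\|\qquad(k_0\le k<N).\tag{11}$$

*Proof* By Lemma 1, applied conditionally on the past, (6) holds in all of the first $N$ iterations with probability at least $(1-\delta)^N$. Work on this event and fix $\mathbf x=\mathbf x^{(k)}$ with $k<N$. Since $\varepsilon<1/3$, (6) gives

$$\frac\gamma2I\preceq H\preceq2KI,\qquad\|I-M^{-1}\|\le3\varepsilon,\qquad2(1-\beta)H\succeq(1+\mu)A.$$

By Taylor's formula and $\mathbf g=-H\mathbf d$, there is a point $\mathbf z$ between $\mathbf x$ and $\mathbf x+\alpha\mathbf d$ such that

$$F(\mathbf x+\alpha\mathbf d)-F(\mathbf x)-\alpha\beta\,\mathbf g^T\mathbf d=\frac\alpha2\,\mathbf d^T\big[\alpha\nabla^2F(\mathbf z)-2(1-\beta)H\big]\mathbf d.\tag{12}$$

So $\alpha$ passes the Armijo test whenever

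$$\alpha\nabla^2F(\mathbf z)\preceq(1+\mu)A.\tag{13}$$

*Global phase.* The value $\alpha=1/\kappa$ satisfies (13), because $\nabla^2F(\mathbf z)/\kappa\preceq\gamma I\preceq A$. Hence $\alpha_k\ge1/\kappa$, and (3) and (5) give

$$\Delta_k-\Delta_{k+1}\ge\frac\beta\kappa\,\mathbf g^TH^{-1}\mathbf g\ge\frac{\beta\|\mathbf g\|^2}{2\kappa K}\ge\frac\beta{\kappa^2}\Delta_k.$$

This is (10). By (5) and the choice of $k_0$, it implies $\|\mathbf e\|\le r$ when $k\ge k_0$.

*Local phase.* Suppose $\|\mathbf e\|\le r$. We have

$$\mathbf e+\mathbf d=A^{-1/2}(I-M^{-1})A^{1/2}\mathbf e+H^{-1}(A\mathbf e-\mathbf g).$$

Therefore, by (5), (8) and (9),

$$\|\mathbf e+\mathbf d\|\le3\varepsilon\sqrt\kappa\,\|\mathbf e\|+\frac L\gamma\|\mathbf e\|^2\le\rho\|\mathbf e\|.\tag{14}$$

In particular $\|\mathbf d\|\le2r\le\mu\gamma/L$, so $\nabla^2F(\mathbf z)\preceq A+L\|\mathbf d\|I\preceq(1+\mu)A$. Thus $\alpha=1$ satisfies (13), the unit step is taken, and (14) gives (11). □

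Theorem 1 contains [16, Theorem 13]. That theorem concerns the same algorithm and the same probability. It assumes (8) with $\rho_0/(3\sqrt\kappa)$ replaced by the smaller number $\rho_0/(4(1+\rho_0)\sqrt{\kappa_1})$. It asserts (11) after $\mathcal O(\kappa\tilde\kappa/(1-\varepsilon))$ iterations, and $\kappa^2\le\kappa\tilde\kappa$. The factors hidden in $\mathcal O(\cdot)$ are compared in Sect. 3.3.

### 3.2 Sub-sampled Hessian and gradient

> **Algorithm 2** SSN with Hessian and gradient sub-sampling, after [16]
>
> 1. Choose $\mathbf x^{(0)}$ and $s$ as in Algorithm 1. Choose $\sigma\ge4\kappa$, $0<m\le1$, thresholds $0<t_k\le1/2$, and tolerances $0<\eta_k\le mt_k^2$.
> 2. For $k=0,1,\dots$, sample $\mathbf g$ at $\mathbf x^{(k)}$ as in Lemma 2 with $\eta=\eta_k$, independently of $\mathcal S$. If $\|\mathbf g\|<\sigma t_k$, stop. Otherwise perform (2)–(3).

**Theorem 2** (Global convergence and problem-independent local rate of Algorithm 2) *Define $r'$ by (9) with $L$ replaced by $L'=L+m\gamma^2/2$, and let*

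$$k_0'=\left\lceil\frac{4\kappa^2}\beta\ln_+\frac{2\Delta_0}{\gamma r'^2}\right\rceil.$$

*For every $N$, with probability at least $(1-\delta)^{2N}$, the following holds at each iteration $k<N$ that is reached.*

*(i) If the algorithm stops, then $\|\nabla F(\mathbf x^{(k)})\|<(1+\sigma)t_k$.*

*(ii) Otherwise, $\Delta_{k+1}\le(1-\beta/(4\kappa^2))\Delta_k$. If also $k\ge k_0'$, then $\|\mathbf x^{(k)}-\mathbf x^\star\|\le r'$ and both conclusions of (11) hold.*

*Proof* By Lemmas 1 and 2, with the stated probability, (6) and $\zeta\le mt_k^2\le t_k/2$ hold in all these iterations. Part (i) is then the triangle inequality.

If the algorithm does not stop, then $\|\mathbf g\|\ge4\kappa t_k$, so $\zeta\le\|\mathbf g\|/8$. Hence $\|\mathbf g\|\le2\|\nabla F(\mathbf x)\|\le2K\|\mathbf e\|$. Also $\|\mathbf g\|=\|H\mathbf d\|\le2K\|\mathbf d\|$. It follows that $t_k\le\frac\gamma2\min\{\|\mathbf d\|,\|\mathbf e\|\}$, and so

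$$\zeta\le\frac\gamma4\|\mathbf d\|,\qquad\zeta\le\frac{L'-L}2\min\{\|\mathbf d\|,\|\mathbf e\|\}^2.\tag{15}$$

The right side of (12) gains the term $\alpha(\nabla F(\mathbf x)-\mathbf g)^T\mathbf d\le\alpha\zeta\|\mathbf d\|$. The criterion (13) therefore becomes

$$\alpha\nabla^2F(\mathbf z)+\frac{2\zeta}{\|\mathbf d\|}I\preceq(1+\mu)A.\tag{16}$$

*Global phase.* By (15), $\alpha=1/(2\kappa)$ satisfies (16). Moreover, $\|\mathbf g\|^2\ge(8/9)^2\|\nabla F(\mathbf x)\|^2\ge\gamma\Delta_k$. Thus

$$\Delta_k-\Delta_{k+1}\ge\frac{\beta\|\mathbf g\|^2}{4\kappa K}\ge\frac{\beta}{4\kappa^2}\Delta_k,$$

and $\|\mathbf e\|\le r'$ when $k\ge k_0'$.

*Local phase.* Suppose $\|\mathbf e\|\le r'$. By (5) and (15), $\|A\mathbf e-\mathbf g\|\le L'\|\mathbf e\|^2/2$. So (14) holds with $L'$ in place of $L$, and $\|\mathbf d\|\le2r'$. For $\alpha=1$, (15) bounds the left side of (16) by $A+L'\|\mathbf d\|I\preceq(1+\mu)A$. Hence $\alpha_k=1$. □

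To recover [16, Theorem 14], recall its parameters. It takes $\rho_0,\rho_1,\rho_2\in(0,1)$ with $\rho_0+\rho_1<\rho_2$, a constant $\sigma\ge4\tilde\kappa/(1-\beta)$, and a Hessian accuracy $\varepsilon$ as in Theorem 13 there (which forces $\beta<1/2$). Its stopping rule and gradient tolerances are those of Algorithm 2 with

$$t_k^2=\rho_2^k\tau,\qquad m=\min\left\{\frac{\gamma^2}{L\sqrt{\tilde\kappa}},\frac{L\sqrt{\tilde\kappa}}{\gamma^2}\right\},\qquad0<\tau\le\frac{(1-\varepsilon)^2b^2\rho_1(\rho_2-\rho_0-\rho_1)}3.$$

These are admissible, since $m\le1$ and $\tau\le\rho_1(1-\rho_1)/3\le1/12$.

Apply Theorem 2 with $\rho=\rho_2-\rho_1$. Then $r'\le c:=2(\rho_2-\rho_0-\rho_1)(1-\varepsilon)\gamma/L$. Besides the stopping guarantee and the unit steps, we obtain

$$\|\mathbf x^{(k)}-\mathbf x^\star\|\le c\,\rho_2^{\,k-k_0'}\qquad(k\ge k_0')$$

until the algorithm stops. This is the R-linear bound asserted there. The constant $L'\le L(1+\sqrt{\tilde\kappa})$ enters $k_0'$ only through the logarithm.

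### 3.3 Comparison of guarantees

**Iterations.** The iteration count in the proof of [16, Theorem 13] is, up to an absolute constant,

$$\frac{\kappa\tilde\kappa}{\beta(1-\varepsilon)}\,\ln\frac{\kappa L^2\Delta_0}{2(1-\varepsilon)^2\gamma^3b^2(\rho-\rho_0)^2}.$$

Since $r\ge\gamma b(\rho-\rho_0)/(2L)$, the argument of the logarithm in $k_0$ is at most $16$ times the one above. So nothing is lost in the hidden factors. Moreover, $k_0$ stays finite at the endpoint $b=0$, which the statement in [16] allows but where the count above is infinite.

**Samples.** For fixed $\beta$ and $\rho_0$, condition (8) permits $s=\mathcal O(\kappa\kappa_1\ln(p/\delta))$, compared with $\mathcal O(\kappa_1^2\ln(p/\delta))$ in [16]. The unit-step argument in [16] also invokes $\|H-A\|\le\varepsilon\gamma$, whereas at the sample size of Algorithm 1, Lemma 2 of that paper supplies only an error of order $\sqrt{\kappa_1}\,\varepsilon\gamma$. The relative bound (6) makes this estimate unnecessary.

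**Type of convergence.** With sampled gradients, Theorem 2 gives Q-linear convergence, where [16, Theorem 14] gives R-linear convergence.

**The condition $p/\delta\ge2$.** Some condition of this kind is necessary. Take $p=1$, $n=2$, $f_1=3x^2/4$, $f_2=x^2/4$ and $\beta=1/4$. For any $\varepsilon$, the sample size $s=1$ is allowed once $\delta$ is close enough to $1$. Every iteration then multiplies $x$ by $1/3$ or $-1/2$. From $x^{(0)}\ne0$, no rate $\rho<1/3$ is ever attained.

## 4 Conclusions and further thoughts

The two unifying theorems of [16] can be proved without first building separate global and local theories. One relative bound on the sampled Hessian suffices, because the Armijo test compares $H$ with $\nabla^2F$ in the semidefinite order. With sampled gradients, the stopping rule reduces the additional error to the size of the Taylor remainder.

Like those two theorems, our results concern unconstrained problems and exact linear solves. The separate results of [16] on constraints and inexact updates are not treated here.
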